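# LAGGED INFORMATION AND CONVERGENCE TO EQUILIBRIUM IN ALL POPULATION GAMES

Claude

*Autonomous unpublished manuscript*

We ask whether large populations that follow a stochastic better reply dynamic can learn Nash equilibrium in every finite game. Arieli and Young (2016) proved that aggregate shocks produce convergence in generic weakly acyclic games, in a time that does not grow with the population. Beyond this class, the answer turns on the age of the players' information. If information is current, there is an open set of $4\times4$ games with initial states from which no sequence of better replies, however it is scheduled, approaches equilibrium. If payoff reports arrive with random lags, however short, and small switching costs are sufficiently rare, the same dynamic converges in every game. Lognormal costs suffice, and the convergence time is bounded independently of both the population size and the payoffs. We identify exactly the cost distributions for which this holds under both idiosyncratic and common cost shocks. For common costs that follow a suitable power law, we give a bound that is polynomial in the desired precision.

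KEYWORDS: Population games, better reply dynamics, aggregate shocks, information lags, mixed equilibrium.

## 1. OVERVIEW

NASH (1950) PROPOSED that a mixed equilibrium be read as the distribution of behavior in large populations whose members play pure strategies and know little beyond what those strategies pay. The proposal is persuasive only if such populations can find their way to equilibrium, and can do so in a time that does not explode with their size.

Arieli and Young (2016) established this for generic weakly acyclic games, in which better replies lead from every pure strategy profile to a pure equilibrium. Their individuals compare two strategies at a time and switch when the gain exceeds a random cost. Aggregate shocks, such as breakdowns in communication, intermittently block some of the switches. The shocks eventually steer the populations into the basin of a strict equilibrium, where they remain. The argument does not apply when all equilibria are mixed, which is the case that most needs Nash's interpretation.

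For general games there are well-known obstacles. Hofbauer and Swinkels (1996) fix a myopic adjustment dynamic and then construct a game in which it cycles; see also Viossat (2014). Hart and Mas-Colell (2003) rule out stable convergence for uncoupled deterministic dynamics. Milionis, Papadimitriou, Piliouras, and Spendlove (2023) find a topological obstruction to a strong form of deterministic convergence. None of these results excludes a stochastic better reply process with suitably correlated shocks.

The positive results are of a different kind. Most large games that have a pure equilibrium are weakly acyclic (Johnston, Savery, Scott, and Tarbush (2023, 2026)). Mixed equilibria can be learned by procedures in which dissatisfied players search at random among beliefs or strategies (Foster and Young (2003, 2006), Hart and Mas-Colell (2006), Germano and Lugosi (2007)). Paths to equilibrium always exist if such players may change their mixed strategies arbitrarily (Yongacoglu, Arslan, Pavel, and Yüksel (2024)). Convergent dynamics can also be computed from the full payoff table (Biggar, Papadimitriou, and Piliouras (2026), Wang (2026)). We are concerned with individuals who never search or experiment, and who switch only to a strategy that they have been told is better.

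Our first result shows that, when this information is current, no choice of shocks can succeed. There is an open set of two-person games, with four strategies each, in which every better reply path from certain initial states stays a fixed distance from equilibrium (Theorem 1). Here the game is chosen before the dynamic. The result covers stochastic and history-dependent processes, and even a planner who knows the game and decides who moves when.

The main result is that a small change in the model removes the obstacle in all games. Suppose that payoff reports are refreshed at Poisson times, at an arbitrarily high rate. Suppose also that the distribution of switching costs is not bounded below near zero by any power, as is true of the lognormal. Then the expected deviation from equilibrium tends to zero in every finite game, uniformly over payoffs and large populations (Theorem 2). Neither weak acyclicity nor genericity is required, and nothing in the rule is tuned to the game or to the precision. If the condition on costs fails, so does the conclusion, for a suitable game with common cost shocks. Theorem 3 gives a polynomial bound on the convergence time whose exponent does not depend on the payoffs.

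We borrow several ideas. The example in Theorem 1 perturbs a potential game with a circle of maximizers, following Hofbauer and Swinkels; the new element is an invariant that controls all better reply paths at once. Steering a population by aggregate shocks is due to Arieli and Young. The comparison of the time needed to find equilibrium with the time spent there underlies the work of Foster and Young. Hurkens (1995) and Young (1998) use recall of past play to reach sets of strategies closed under best replies. We use old reports to reach the equilibrium distribution itself.

Sections 2 and 3 describe the games and the dynamic. Section 4 treats current information, Section 5 lagged information, and Section 6 the speed of convergence. The Appendix proves that the condition on costs is necessary.

## 2. PRELIMINARIES

Let $G$ be an $n$-person game with payoffs in $[0,1]$. Player $p$ has a finite strategy set $S^p$ with $m^p\ge2$ elements. We regard these sets as disjoint and put $M=\sum_p m^p$. Each player is represented by a population of $N$ individuals. A *state* is a point $x\in\chi=\prod_p\Delta(S^p)$, where $x_i$ is the share of the relevant population playing $i$. We write $e_i$ for unit vectors and $\|\cdot\|$ for the $\ell_1$ norm.

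Let $u_i(x)$ be the expected payoff to strategy $i$ against opponents drawn at random from the other populations. A *link* $ij$ is an ordered pair of distinct strategies of one population, and its *gain* is $g_{ij}(x)=u_j(x)-u_i(x)$. There are $v<M^2$ links. Gains satisfy

$$|g_{ij}(x)|\le1,\qquad |g_{ij}(x)-g_{ij}(x')|\le\|x-x'\|.\tag{1}$$

The *deviation* of $x$ is the least $\varepsilon$ for which $x$ is an $\varepsilon$-equilibrium:

$$d(x)=\max_p\sum_{i\in S^p}x_i\Big(\max_{j\in S^p}u_j(x)-u_i(x)\Big).$$

We also use the largest gain available to anyone,

$$h(x)=\max\big(\{0\}\cup\{g_{ij}(x):x_i>0\}\big).$$

Both $d$ and $h$ vanish exactly at Nash equilibria.

## 3. THE ADAPTIVE DYNAMIC

Switching costs have a Lipschitz distribution function $F$, with $F(c)=0$ for $c\le0$ and $F(c)>0$ for $c>0$. Every link $ij$ carries two variables, each with its own Poisson clock.

* The *communication shock* $\alpha_{ij}\in\{0,1\}$ is redrawn at rate one by a fair coin. The link is *open* if $\alpha_{ij}=1$ and *closed* otherwise.
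* The *report* $\gamma_{ij}\in[-1,1]$ is reset to the current gain at rate $\kappa\in(0,\infty)$ and is constant in between.

Each individual receives revision opportunities at rate one. An individual playing $i$ then draws an alternative $j$ uniformly, and switches if the link $ij$ is open and $\gamma_{ij}$ exceeds his switching cost.

Costs are *idiosyncratic* if a fresh cost is drawn from $F$ at every revision. They are *common* if the links are partitioned into $\nu\ge1$ groups, each sharing one cost that is redrawn from $F$ at rate one. The extreme cases are a single *economy-wide* cost ($\nu=1$) and *link-specific* costs ($\nu=v$). For idiosyncratic costs we put $\nu=0$. All clocks and draws are independent. Thus a player of $i\in S^p$ switches to $j$ at rate $\alpha_{ij}\mu_{ij}$, where in the two cases

$$\mu_{ij}=\frac{F(\gamma_{ij})}{m^p-1}\qquad\text{or}\qquad \mu_{ij}=\frac{\mathbf 1\{\gamma_{ij}>c_{ij}\}}{m^p-1}.$$

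Let $X^N(t)$ be the state at time $t$. The *configuration*, consisting of the state, shocks, reports, and any common costs, is a Markov process. By a *ring* we mean a ring of a shock, report, or cost clock. Rings occur at total rate $\Lambda\le(2+\kappa)v$.

With idiosyncratic costs and reports that are always current, this is the pairwise comparison dynamic with aggregate shocks of Arieli and Young (2016, Section 5). Their criterion is the following.

DEFINITION 1: *Fast convergence* holds if, for every $\varepsilon>0$, there are $L_\varepsilon$ and $N_\varepsilon$ such that, from every initial configuration,

$$\frac1L\,\mathbb E\int_0^L d(X^N(t))\,dt\le\varepsilon\qquad\text{for all }L\ge L_\varepsilon,\ N\ge N_\varepsilon .$$

## 4. FAILURE OF CONVERGENCE UNDER CURRENT INFORMATION

DEFINITION 2: An absolutely continuous curve $x(\cdot)$ in $\chi$ is a *better reply path* if, for almost every $t$,

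$$\dot x(t)=\sum_{ij}f_{ij}(t)(e_j-e_i),$$

where $f_{ij}(t)\ge0$, and $f_{ij}(t)=0$ whenever $g_{ij}(x(t))<0$.

The solutions of all pairwise comparison dynamics, the replicator dynamic, the best reply dynamic, and continuous-time fictitious play are of this form. So is the linear interpolation of any sequence in which individuals switch, one at a time, to weakly better strategies, because a population's moves do not affect its own gains.

THEOREM 1: *There are a nonempty open set of $4\times4$ two-person games and a neighborhood $V$ of a pure state with the following property. For each of these games there is $\varepsilon_0>0$ such that every better reply path starting in $V$ has deviation at least $\varepsilon_0$ at all times.*

Hence, with current reports, fast convergence fails in these games for every cost distribution and every specification of the communication shocks.

It helps to see first why a cycle of pure better replies is not enough. On each lap, a planner can leave a few stragglers behind. In a cyclically symmetric game, equal numbers of stragglers on all strategies do not change anyone's ranking, so they can accumulate until the state is close to the mixed equilibrium. In our example, a fixed fraction of the loss caused by stragglers must be removed whenever a population passes through strategy 2 or 4.

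### 4.1. *The Game*

Write $x$ and $y$ for the distributions of the row and column populations, and number strategies modulo 4. We work with losses: row $i$ loses $(Ay)_i$ and column $j$ loses $(Bx)_j$. A decreasing affine transformation gives payoffs in $[0,1]$. Let

$$C=\begin{pmatrix}9&3&0&0\\3&0&0&1\\0&0&9&3\\0&1&3&0\end{pmatrix}.$$

This matrix is symmetric and is unchanged when 2 is added to both indices. Its zero cells form the cycle

$$(1,3)\to(2,3)\to(2,2)\to(3,2)\to(3,1)\to(4,1)\to(4,4)\to(1,4)\to(1,3).\tag{2}$$

Consider the games in which all entries of $A$ and $B$ differ from those of $C$ by less than $\eta$, and every step in (2) strictly lowers the mover's loss. This set is open. It is nonempty, since at each cell of (2) we may lower by $\eta/2$ the loss of the player who has just moved. We prove the theorem for sufficiently small $\eta$.

Let $\Pi$ be the union of the four edges $[e_i,e_{i+1}]$ of the simplex. Call $s\in\Pi$ a *station* if two coordinates of $Cs$ are equal. There are twelve stations: the six below, and those obtained by adding 2 to all indices.

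| $s$ | $Cs$ |
|---|---|
| $e_1$ | $(9,3,0,0)$ |
| $\frac14e_1+\frac34e_2$ | $(\frac92,\frac34,0,\frac34)$ |
| $e_2$ | $(3,0,0,1)$ |
| $\frac67e_2+\frac17e_3$ | $(\frac{18}7,0,\frac97,\frac97)$ |
| $\frac34e_2+\frac14e_3$ | $(\frac94,0,\frac94,\frac32)$ |
| $\frac35e_2+\frac25e_3$ | $(\frac95,0,\frac{18}5,\frac95)$ |

Each station has exactly one tie. Let $Z(s)$ be the set of zero coordinates of $Cs$. It consists of two adjacent strategies if $s$ is a vertex, and of one strategy otherwise. The vertices $e_2$ and $e_4$ divide $\Pi$ into two closed *halves*. Let $A_i$ denote row $i$ of $A$.

LEMMA 1: *For small $\eta$, one can assign to the stations $s$ of either half vectors $\ell_s=Cs+O(\eta)$ such that:*

(i) *the coordinates of $\ell_s$ are ordered exactly as those of $Cs$, including the tie;*

(ii) *if $s,s'$ are adjacent stations on $[e_i,e_{i'}]$, with $s$ nearer to $e_i$, then $\ell_{s'}-\ell_s$ is a positive multiple of $A_{i'}-A_i$.*

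PROOF: For the three vertices $e_i$ of the half, the pairs $Z(e_i)$ form a path on the four strategies. Hence there is a vector $\beta=O(\eta)$ such that each $A_i+\beta$ is constant on $Z(e_i)$. Put $\ell_{e_i}=A_i+\beta$. At any other station $s$, the two tied coordinates cross with different slopes along the edge. So there is a point $\hat s=s+O(\eta)$ of that edge at which the same coordinates of $\hat s^{\top}A+\beta$ are tied. Take this vector as $\ell_s$. For small $\eta$, all strict inequalities and the order of the points on each edge are preserved. *Q.E.D.*

The two halves may assign different vectors to $e_2$ and $e_4$.

### 4.2. *Proof of Theorem 1*

*Step 1: Markers.* Let $\delta=1/100$. Between any two adjacent stations place a border point $b$. If one of them is a vertex, $b$ puts weight $1-2\delta$ on that vertex; otherwise $b$ is their midpoint. If $s,s'$ are adjacent on $[e_i,e_{i'}]$ and $s$ is nearer to $e_i$, attach to $s$ the constraint

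$$x_i\ge b_i-\delta.\tag{3}$$

The right side lies in $[\delta,1-3\delta]$. Each station has two constraints, and at a vertex $e_i$ both read $x_i\ge1-3\delta$. The points of $\Pi$ satisfying the constraints of $s$ form a closed arc $J_s$ that contains $s$ and no other station.

A *row marker* is a station $s$ together with a half containing it. A *column marker* $\tilde s$, with vector $\tilde\ell_{\tilde s}$, is defined in the same way from $B$. The markers *hold* $(x,y)$ if $x$ satisfies the constraints of $s$, $y$ satisfies those of $\tilde s$, and

$$\ell_s\cdot y\le w,\qquad \tilde\ell_{\tilde s}\cdot x\le w.\tag{4}$$

We choose $w<\delta/2$ small, and then $\eta$ small relative to $w$. A held state has two properties.

(a) *The mass of $y$ outside $Z(s)$, and that of $x$ outside $Z(\tilde s)$, are at most $2w$.* This follows from (4), since the positive entries in the table are at least $3/4$.

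(b) *Every strict inequality between coordinates of $Cs$ also holds for $Bx$, and likewise for $C\tilde s$ and $Ay$.* Indeed, by (3) and (a), the support of $s$ lies in $Z(\tilde s)$. Moving the mass of $x$ outside $Z(\tilde s)$ into that support gives a point of $J_s$, so $x$ is within $4w$ of $J_s$. The strict inequalities persist throughout the compact arc $J_s$, which contains no other station. They therefore hold for $Bx$ when $w$ and $\eta$ are small.

*Step 2: Held states are not equilibria.* Suppose that one is. By (b), $x$ is supported in $Z(\tilde s)$ and $y$ in $Z(s)$. Choose $i$ in the support of $s$ and $j$ in that of $\tilde s$. Then $x_i,y_j>0$, $x$ is supported in $Z(e_j)=\{i,i'\}$, and $y$ is supported in $Z(e_i)=\{j,j'\}$.

Exchanging the players if necessary, assume that (2) runs $(i,j')\to(i,j)\to(i',j)$. Column $j$ is strictly better than $j'$ against row $i$. It is also strictly better against row $i'$, because $C_{i'j}=0<C_{i'j'}$. Hence $y=e_j$. But then $i'$ is strictly better than $i$, contradicting $x_i>0$.

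The set of states held by some pair of markers is compact, so $d$ has a positive minimum $\varepsilon_0$ on it. Let $V$ be a small neighborhood of $(e_1,e_3)$, held by the markers $e_1$ and $e_3$ with slack in (3). It remains to move the markers so that they always hold a given better reply path from $V$.

*Step 3: Between moves of the markers.* By (b), column mass flows from $j$ to $j'$ only if $(Cs)_{j'}\le(Cs)_j$. By Lemma 1(i), $\ell_s\cdot y$ is nonincreasing, and similarly for $\tilde\ell_{\tilde s}\cdot x$. The inequalities in (b) are strict, so this remains true for a short time after any moment at which the state is held. Thus (4) persists until one of the constraints (3) becomes tight.

*Step 4: Moving a marker.* Suppose that the row marker's constraint on $x_i$ becomes tight at time $t$. Column moves are symmetric, and moves due at the same time are made in succession. Since $\delta\le x_i\le1-3\delta$, property (a) shows that $Z(\tilde s)$ is a pair $\{i,i'\}$. If $s$ is not a vertex, this pair is its support. Move the marker to the adjacent station $s'$ in the direction of $e_{i'}$. We have $x_i=b_i-\delta$ and $x_{i'}\ge b_{i'}+\delta-2w$, so the constraints of $s'$ hold with slack at least $\delta$. In particular, moves cannot accumulate in finite time.

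Mass has left $i$ at times arbitrarily close to $t$, and by (b) it can only have gone to $i'$. By continuity,

$$(A_{i'}-A_i)\cdot y(t)\le0.\tag{5}$$

If the marker stays in the same half, Lemma 1(ii) gives $\ell_{s'}\cdot y\le\ell_s\cdot y\le w$.

*Step 5: Changing halves.* By symmetry it suffices to consider a marker that arrives at $e_2$ from one side and leaves on the other. During its stay, flows respect the ranking $(3,0,0,1)$, so $y_1$ and $y_1+y_4$ are nonincreasing.

Suppose it arrives from the side of $e_1$. By (4) and the table, $\frac92y_1+\frac34y_4\le w+O(\eta)$ on arrival, and hence on departure. On departure toward $e_3$, (5) gives $2y_4-3y_1\le O(\eta)$. Therefore

$$3y_1+y_4=\tfrac45\big(\tfrac92y_1+\tfrac34y_4\big)+\tfrac15(2y_4-3y_1)\le\tfrac45w+O(\eta).$$

Suppose instead that it arrives from the side of $e_3$. Then $\frac{18}7y_1+\frac97y_4\le w+O(\eta)$ throughout the stay, and on departure (5) gives $6y_1-y_4\le O(\eta)$. Therefore

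$$3y_1+y_4=\tfrac78\big(\tfrac{18}7y_1+\tfrac97y_4\big)+\tfrac18(6y_1-y_4)\le\tfrac78w+O(\eta).$$

In either case, the vector assigned to $e_2$ by the new half satisfies $\ell_{e_2}\cdot y\le\frac78w+O(\eta)\le w$. Applying (5) and Lemma 1(ii) in that half gives $\ell_{s'}\cdot y\le w$. The path is therefore held at all times. *Q.E.D.*

## 5. CONVERGENCE UNDER LAGGED INFORMATION

### 5.1. *Flat Cost Distributions*

DEFINITION 3: $F$ is *flat* if $\liminf_{c\downarrow0}F(c)/c^k=0$ for every $k$.

Under a flat distribution every positive gain is acted on with positive probability, but very small gains are seldom worth the cost. Every lognormal distribution is flat.

THEOREM 2: *Fix any finite reporting rate $\kappa>0$.*

(i) *Let $F$ be flat. For every $M$ and $\varepsilon>0$ there are $T_\varepsilon$ and $N_\varepsilon$ such that, in every game with $M$ strategies, with idiosyncratic or common costs, and from every initial configuration,*

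$$\mathbb E\,d(X^N(t))\le\varepsilon\qquad\text{for all }t\ge T_\varepsilon,\ N\ge N_\varepsilon.\tag{6}$$

*In particular, fast convergence holds in every game.*

(ii) *If $F$ is not flat, there is a game in which fast convergence fails with link-specific common costs.*

Condition (6) concerns each late date separately. It implies Definition 1 with $L_\varepsilon=2T_{\varepsilon/2}/\varepsilon$. The proof of (i) uses no property of payoffs beyond (1), so it also covers nonlinear and single-population games whose gains satisfy (1).

### 5.2. *Proof Outline of Theorem 2*

A favorable report permits switching along a link even after the gain has disappeared. We first show that, from any state, the process can collect fewer than $2M$ such reports and use them to reach an equilibrium. The shocks carry out this plan to precision $\rho$ with a probability that is polynomial in $\rho$. The process then lingers for a time of order $\rho/F(4\rho)$. When $F$ is flat, the length of the stay outweighs its rarity.

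Some of the required reports may concern tiny gains, which are hard to act on. To obtain a bound that is uniform over games, we fix a hierarchy of tolerances and abandon the plan at the first state that is good enough for its level. Part (ii) is proved in the Appendix.

### 5.3. *Proof of Theorem 2(i)*

A *transfer* along $ij$ is a map $x\mapsto x+\theta x_i(e_j-e_i)$ with $\theta\in[0,1]$. It is linear and does not increase $\ell_1$ distances.

LEMMA 2: *For every state $z^0$ there are $q<2M$, states $z^1,\dots,z^q$, and links $i_1j_1,\dots,i_qj_q$ such that $h(z^q)=0$ and, for $1\le l\le q$:*

(i) $g_{i_lj_l}(z^{l-1})=h(z^{l-1})>0$;

(ii) *$z^l$ is obtained from $z^{l-1}$ by at most $2M$ transfers along the first $l$ links.*

We fix one such sequence for each $z^0$ and call it the *itinerary*.

PROOF: Let $E_l$ be the directed graph on all strategies formed by the first $l$ links. A *sink* is a strongly connected component that no link of $E_l$ leaves. We maintain the property that every strategy used in $z^l$ belongs to a sink of $E_l$ and has the highest payoff within that sink. This is trivial for $l=0$.

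Suppose $h(z^{l-1})>0$, and choose a link $i_lj_l$ attaining it, with $i_l$ in use. By the maintained property, this link leaves a sink of $E_{l-1}$. Add it to the graph, and choose a root in each sink of $E_l$. Every strategy has a directed path to a root. At most $M$ full transfers along shortest paths, beginning with the most distant strategies, collect all the mass at the roots.

Now treat each sink as a separate population with the mass held by its root. By Kakutani's theorem, these masses can be distributed within their sinks so that every strategy in use is optimal within its sink. Call the resulting state $z^l$. It is reached by at most $M$ further transfers, along spanning trees directed away from the roots.

The strongly connected components of the increasing graphs $E_l$ are pairwise nested or disjoint, so at most $2M-1$ distinct sets occur among them. Each new link leaves one of these sets, which is never again a sink. The construction therefore stops after at most $2M-1$ steps. *Q.E.D.*

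Given $0<\sigma\le1$ and $0<\rho\le\sigma/2$, define

$$r=\frac{\rho}{20M^2},\qquad H=\frac{\rho}{2MF(4\rho)},\qquad a=\frac{K_0M^4}{b}.\tag{7}$$

Here $b=F(\sigma/2)/M$ for idiosyncratic costs, $b=1/M$ for common costs, and $K_0$ is a sufficiently large constant depending only on $\kappa$. Note that $a$ does not depend on $\rho$.

LEMMA 3: *Let $N\ge r^{-2}$. Suppose the itinerary from $X^N(0)$ satisfies $h(z^0),\dots,h(z^{l-1})>\sigma$ and $h(z^l)\le\rho$. There is a time $T\in[1,r^{-a}]$, determined by this itinerary, such that, whatever the rest of the initial configuration,*

$$\mathbb P\big(d(X^N(t))\le6\rho\text{ for all }t\in[T,T+H]\big)\ge F(\sigma/2)^{\nu}\,r^{a}.$$

PROOF: We use three kinds of operation.

*Closing the links.* After time $r$, all links are closed with probability at least $(r/4)^v$. Independently, with probability at least $1/2$, there are at most $2nNr$ revision opportunities in this time, so the state moves by at most $4nr$.

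*Resetting one report or cost.* With probability at least $\min(1,\kappa)e^{-\Lambda}$, a unit interval contains exactly one ring, that of a prescribed clock.

*Making a transfer.* Suppose all links are closed and $\mu_{ij}\ge b$. To transfer the fraction $\theta$, define $\tau$ by $1-e^{-\mu_{ij}\tau}=\min(\theta,1-r)$. Then $\tau\le b^{-1}\ln(1/r)$. Take an interval of length $W=2+b^{-1}\ln(1/r)$. With probability $re^{-\Lambda W}/4$, it contains exactly two rings: one that opens $ij$ during the first unit of time, and one that closes it between $\tau$ and $\tau+r$ later. Given these rings, the players of $i$ switch independently, with a probability within $r$ of $\theta$. The mass that switches has variance at most $1/(4N)$. By Chebyshev's inequality, with probability at least $3/4$ the outcome is within $4r$ of the exact transfer.

Now prescribe the following sequence.

1. Close all links.
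2. Redraw each common cost, requiring its new value to be below $\sigma/2$.
3. For $m=1,\dots,l$, refresh the report on $i_mj_m$ and make the transfers leading from $z^{m-1}$ to $z^m$.
4. Refresh all reports and redraw all common costs, with no requirement on their new values.

There are at most $4M^2$ transfers and their errors add. The distance from the intended state is thus always at most $4nr+16M^2r\le\rho$. By (1), each report collected in stage 3 exceeds $\sigma/2$. It stays in force during that stage, so $\mu_{ij}\ge b$ on every link that we use.

There are $O(M^2)$ operations, each of conditional probability at least $r^{O(M^2/b)}$ and duration $O(b^{-1}\ln(1/r))$. The cost requirements contribute the further factor $F(\sigma/2)^\nu$. For large $K_0$, the sequence therefore ends at a time $T\in[1,r^{-a}]$ and has probability at least $2F(\sigma/2)^\nu r^a$.

Condition on this event. Let $NJ(t)$ be the number of switches out of strategies in the support of $z^l$ during $[T,t]$. Then

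$$\|X^N(t)-z^l\|=2\sum_i\big[z^l_i-X^N_i(t)\big]_+\le\rho+2J(t).$$

As long as $J\le\rho$, all gains and reports on links starting in that support are at most $4\rho$. At most $3\rho/2$ of any population lies outside the support, so $d\le6\rho$.

Until $J$ exceeds $\rho$, it increases at expected rate at most $MF(4\rho)$. This is immediate for idiosyncratic costs. For common costs it holds because, after stage 4, every cost has distribution $F$ at every later date. By Markov's inequality applied to the stopped process, $J$ exceeds $\rho$ by time $T+H$ with probability at most $MF(4\rho)H/\rho=1/2$. *Q.E.D.*

Fix $\varepsilon\in(0,1)$. Call $\varepsilon=\rho_0>\rho_1>\dots>\rho_{2M}>0$ *admissible* if every consecutive pair $(\sigma,\rho)=(\rho_l,\rho_{l+1})$ satisfies

$$\rho\le\sigma/2,\qquad F(4\rho)\le F(\sigma/2)^\nu\,r^{2a+2},\tag{8}$$

with $r$ and $a$ as in (7). For an admissible sequence, put

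$$L=\frac1{F(\rho_{2M})},\qquad N^*=\Big(\frac{20M^2}{\rho_{2M}}\Big)^2,\qquad T^*=\frac{6\cdot11^v\Lambda L^2}{\varepsilon^3}.\tag{9}$$

LEMMA 4: *If $N\ge N^*$, then $\mathbb E\int_0^Ld(X^N(t))\,dt\le5\varepsilon L$ from every configuration.*

PROOF: Divide time into successive episodes. At the start of an episode, take the itinerary from the current state, and let $l$ be the first index with $h(z^l)\le\rho_{l+1}$. Such an index exists by Lemma 2, and all earlier values of $h$ exceed $\rho_l$. Apply Lemma 3 with $(\sigma,\rho)=(\rho_l,\rho_{l+1})$. The episode runs for time $T$, and then continues until either $d>3\varepsilon$ or a further time $H$ has passed.

The episode contains at most $T$ units of time with $d>3\varepsilon$. Since $6\rho\le3\varepsilon$, its conditional expected length is at least

$$F(\sigma/2)^\nu r^aH\ \ge\ \frac{F(\sigma/2)^\nu r^{a+1}}{F(4\rho)}\ \ge\ r^{-a-1}\ \ge\ \frac T\varepsilon .$$

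This also shows that $T\le H$. Every episode therefore has length between $1$ and $2H\le L$, and the episodes beginning before $L$ have total length at most $2L$. Summing conditional expectations over them, the expected time in $[0,L]$ with $d>3\varepsilon$ is at most $2\varepsilon L$. The result follows because $d\le1$. *Q.E.D.*

LEMMA 5: *If $N\ge N^*$ and $t\ge T^*$, then $\mathbb E\,d(X^N(t))\le7\varepsilon$ from every configuration.*

PROOF: Let $Y$ be the configuration process. Fix $s\in[0,L]$ and put $\theta=\varepsilon^2/(\Lambda L)\le1$. Construct $Y'$ by running $Y$ at speed $1+\theta$ whenever all links are closed, until $s$ units of time have been gained.

Nobody switches while all links are closed. Thus the law of $Y'$ is obtained from that of $Y$ by multiplying the ring rates by $1+\theta$ for a total time of at most $s/\theta$. The likelihood formula for jump processes bounds its relative entropy by

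$$\Lambda\big[(1+\theta)\ln(1+\theta)-\theta\big]\frac s\theta\le\frac{\Lambda\theta s}2\le\frac{\varepsilon^2}2 .$$

By Pinsker's inequality, the two laws differ by at most $\varepsilon/2$ in total variation.

We have $Y'(T^*)=Y(T^*+s)$ provided that, by $T^*$, the process $Y$ has spent time $2L/\theta$ with all links closed. In any interval of length two, all links are closed throughout the second half with conditional probability at least $(4e)^{-v}\ge11^{-v}$. The expected time needed to accumulate $2L/\theta$ is therefore at most $2\cdot11^v\lceil2L/\theta\rceil\le\varepsilon T^*$. So the proviso fails with probability at most $\varepsilon$, and

$$\mathbb E\,d(X^N(T^*))\le\mathbb E\,d(X^N(T^*+s))+2\varepsilon .$$

Average over $s$ and apply Lemma 4 from time $T^*$. This proves the claim for $t=T^*$. For larger $t$, use the Markov property at $t-T^*$. *Q.E.D.*

PROOF OF THEOREM 2(i): Given $\sigma$, the right side of the second inequality in (8) is a positive constant times a fixed power of $\rho$. If $F$ is flat, (8) has a solution $\rho$. Hence admissible sequences exist for every $\varepsilon$, and they do not depend on the payoffs. Apply Lemma 5 with $\varepsilon/7$ in place of $\varepsilon$. Finally, take the largest bounds over the finitely many values of $v$ and $\nu$ compatible with $M$. *Q.E.D.*

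## 6. THE SPEED OF CONVERGENCE

Lemmas 2–5 do not assume flatness. For games of a given size and common costs, a sufficiently high power law is enough, and it gives an explicit rate.

THEOREM 3: *There is a constant $K$, depending only on $\kappa$, with the following property. Suppose costs are common, with $\nu$ groups, and $F(c)=c^k$ on $[0,1]$, where $k\ge KM^6$. Then, for every game with $M$ strategies and every $\varepsilon\in(0,1)$, (6) holds with*

$$T_\varepsilon=N_\varepsilon=\big(2^M/\varepsilon\big)^{Kk\nu^{2M}}.$$

*In particular, with an economy-wide cost the exponent is $Kk$.*

PROOF: Here $a=K_0M^5$ at every level. Put $A=2a+2$ and take $K$ large enough that $k\ge4MA$. Write $\lambda_l=\ln(20M^2/\rho_l)$, and define the tolerances by $\rho_0=\varepsilon$ and

$$\lambda_{l+1}=\frac{\nu\lambda_l+\ln8}{1-A/k}.$$

Then $\rho_{l+1}\le\rho_l/8$. After taking logarithms, the second inequality in (8) becomes

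$$(1-A/k)\lambda_{l+1}\ge\nu\lambda_l+\ln(80M^2)-\nu\ln(10M^2),$$

which holds since $\nu\ge1$. The sequence is therefore admissible. As $(1-A/k)^{2M}\ge1/2$,

$$\lambda_{2M}\le2\nu^{2M}(\lambda_0+2M\ln8)=O\big(\nu^{2M}\ln(2^M/\varepsilon)\big).$$

In (9) we have $L\le e^{k\lambda_{2M}}$ and $N^*=e^{2\lambda_{2M}}$. Lemma 5, applied with $\varepsilon/7$, gives the result. *Q.E.D.*

For an economy-wide cost, the exponent has the right order in $k$. Suppose that everyone starts on a strategy that pays $4\varepsilon<1$ less than all its alternatives, and that the initial cost is 1. Nobody moves until a cost below $4\varepsilon$ is drawn. Hence $\mathbb E\,d\ge4\varepsilon/e>\varepsilon$ up to time $(4\varepsilon)^{-k}$.

By comparison, the exponent in Theorem 3 of Arieli and Young (2016) depends on an index of genericity, and is unbounded over weakly acyclic games of a fixed size. Their bound requires switching rates at least proportional to small gains, whereas ours relies on inertia near indifference.

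## 7. CONCLUSION

Aggregate shocks let a population exploit the better reply paths that exist. With current information, Theorem 1 shows that there may be none that approaches equilibrium, even on an open set of two-person games. Arbitrarily short reporting lags supply the missing paths, and reluctance to act on very small gains keeps the populations near the equilibria that they find. Together these frictions support Nash's interpretation of mixed equilibrium in every finite game.

The convergence is in expectation: the populations may leave an equilibrium, but at any late date they are unlikely to be far from one. The bounds grow rapidly with the number of strategies. We do not know whether flatness is also necessary when costs are idiosyncratic or economy-wide.

## APPENDIX: PROOF OF THEOREM 2(ii)

If $F$ is not flat, there are $k,c_0>0$ with $F(c)\ge c_0c^k$ on $(0,1]$. Take $n>4k$ and the following variant of the game of Jordan (1993). Each population has strategies 0 and 1, and $y_p$ is the share playing 1. For $p\ge2$, strategy 0 pays $1/3$ and strategy 1 pays $y_{p-1}$. For $p=1$, strategy 0 pays $y_n$ and strategy 1 pays $1/3$. Following best replies around the circle shows that the only equilibrium has $y_p=1/3$ for all $p$. Put $R=\max_p|y_p-1/3|$, which is the largest gain on any link. Constants below may depend on $n$, $\kappa$, and $F$.

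We first study the limiting process, which has the same shocks and obeys

$$\dot y_p=(1-y_p)\beta_p^+-y_p\beta_p^- .$$

Here $\beta_p^+$ and $\beta_p^-$ are the values of $\alpha_{ij}\mathbf 1\{\gamma_{ij}>c_{ij}\}$ on the two links of population $p$. Say that $p$ is *moving* if one of them equals 1. This status changes only at rings of the six clocks of $p$. A moving population with $|y_p-1/3|\le1/10$ has speed greater than $1/10$, and no speed exceeds 1.

Call a configuration *far* if $|y_p-1/3|\ge1/10$ for all $p$. Call it *idle* if no report exceeds the corresponding cost. Starting from a far configuration, divide time into *pauses* and *rounds*. A pause lasts as long as the configuration is idle, and is omitted if the configuration is not idle. It is followed by a round of length $W=6n+1$, after which the procedure repeats. Let $Q$ be the number of the first round that ends in a far configuration, and let $\tau$ be the time at which it ends. We show that $\mathbb E\tau$ is bounded uniformly over far initial configurations.

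*The number of rounds.* At the start of a round, some link has a report above its cost. With probability bounded away from zero, all links close while reports and costs stay fixed; this link then opens for at least two units of time, and closes again. Its population ends within $e^{-2}$ of 0 or 1, so the next population has a gain above $1/10$. Refresh that report, redraw its cost below $1/10$, and repeat around the circle. These events fit into one round and leave the configuration far. Hence $\mathbb P(Q>j)\le(1-\pi)^j$ for some $\pi>0$, provided all pauses are finite. If some pause is infinite, we let $Q$ count the rounds before it, and the same bound holds.

*The length of a pause.* The state is constant during a pause. The pause ends no later than when a link with gain $R$ has its report refreshed and then draws a cost below $R$. Its conditional expected length is therefore at most $1/\kappa+1/F(R)$.

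*The location of pauses.* For $r<1/10$, let $\mathcal E_r$ be the event that some pause before $\tau$ has $R\le r$. We claim that

$$\mathbb P(\mathcal E_r)=O(r^{n/2}).\tag{10}$$

Call a population *exposed* when it is moving and $|y_p-1/3|\le r$. On $\mathcal E_r$, each population has entered this interval and come to rest there. So at least $n$ rings have occurred on the clocks of populations that were exposed at the time.

Exposure occurs only during rounds. Between consecutive rings each $y_p$ is monotone, so each population is exposed for at most $20r$ units of time. Let $j=\lceil r^{-1/2}\rceil$. Except on an event of probability exponentially small in $j$, we have $Q\le j$, and the first $j$ rounds contain at most $2\Lambda Wj$ rings. Total exposure before $\tau$ is then $O(rj)=O(r^{1/2})$.

The rings of exposed populations form a counting process whose compensator is $4+2\kappa$ times total exposure. After the corresponding time change it is a unit Poisson process, possibly stopped. The probability of $n$ points before the compensator reaches $O(r^{1/2})$ is $O(r^{n/2})$. This proves (10). In particular, almost surely no pause before $\tau$ has $R=0$, so all these pauses are finite.

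There are at most $Q$ pauses before $\tau$. Grouping them according to $2^{-m-1}<R\le2^{-m}$, and using (10) with the Cauchy–Schwarz inequality, we obtain

$$\mathbb E\tau\le(W+1/\kappa)\,\mathbb EQ+O\Big((\mathbb EQ^2)^{1/2}\sum_{m\ge0}2^{-mn/4}\,2^{mk}\Big)\le\bar\tau<\infty,$$

since $n>4k$.

Restart this construction at each return. The expected number of starting times in $[0,L)$ is at least $L/\bar\tau$. For $1/20$ of a unit of time after each one, every $y_p$ is at least $1/20$ from $1/3$, so $d$ is at least some $d_0>0$. Consequently

$$\liminf_{L\to\infty}\frac1L\,\mathbb E\int_0^Ld(y(t))\,dt\ge\frac{d_0}{20\bar\tau}>0.\tag{11}$$

It remains to pass to finite populations. Start from a pure state, which is far, with closed links, zero reports, and costs drawn independently from $F$. Fix $L$, and condition on the ring times and communication shocks in $[0,L]$. The limiting path depends on costs only through the values of $\beta_p^\pm$ on finitely many intervals. There are thus only finitely many possible paths and reports. Since $F$ is continuous, almost surely no cost draw equals one of these reports.

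Induction over the intervals, with the law of large numbers on each, now shows that $X^N(t)$ converges in probability to the limiting state for every $t\le L$. The expected time averages converge as well. If fast convergence held, the left side of (11) would be at most $\varepsilon$ for every $\varepsilon>0$, a contradiction. *Q.E.D.*
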